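# The limits of quality interventions when patients learn waiting times from their own visits — with a sharp threshold for logit choice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Equilibrium models of hospital choice assume that patients know the expected waiting times. We study how much of the model of van de Klundert, Cominetti, Liu and Kong survives when patients learn these times from their own visits. Physicians operate M/M/1 queues, utility is linear in the estimated wait, the random utility terms have at most exponential tails, and a patient has $L$ illness episodes on average. Suppose that patients use exponential smoothing and cannot opt out. We prove that above an explicit load threshold, strictly below saturation, all steady state flows are within $O((1+D)/\ln L)$ of the flows that equalize waiting times. Here $D$ is the largest difference in reference utility. Any fixed departure from these flows therefore needs a quality intervention of size $\Omega(\ln L)$. If such patients can opt out, part of the capacity stays unused as $L\to\infty$, whatever the quality.

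For multinomial logit (MNL) choice we determine the limit at every load and show that the threshold and the order $1/\ln L$ are sharp. We also consider MNL patients who average all their visits. Let $p$ be the largest equilibrium disutility of waiting, in logit units. If $p>2$ and a single facility type has the longest wait, the original equilibrium is recovered with an error of exact order $L^{-1/p}$.

## 1 Introduction

Health authorities often try to relieve crowded hospitals by making other facilities more attractive, for instance through better staff or equipment. The patients who respond lengthen the queues at the improved facilities, which offsets part of the improvement. Forecasts of such interventions should therefore determine choices and waiting times together [11].

Van de Klundert, Cominetti, Liu and Kong [15] do so for general random utility models. They prove that choices and waiting times have a unique equilibrium, which solves a convex problem. Without the possibility to opt out, this holds whenever demand is below total capacity. In a case study of Shanghai, they find that forecasts with fixed waiting times overstate the effects of interventions. Bhattacharya and Makiranta [1] have since proved uniqueness for a much wider class of utilities, under rational expectations.

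In both studies patients know the congestion they will face. The closing paragraph of [15] questions this premise. Patients have only a few personal observations of waiting, so the predicted effects might come late or never. Its authors leave this as a research problem.

Earlier work treats parts of the problem. Payoff-based logit learning with vanishing steps converges in traffic games when the logit parameters are small [3, 7]. Queuing models have been studied with logit errors [8] and with customers who rely on anecdotes from others [9]. For a single learner in a fixed environment, Denrell and March [6] describe the *hot stove effect*: a bad experience deters the very visits that would correct it. Denrell [5] derives the resulting long run logit probabilities, and Sarin and Vahid [14] show that a learner without random utility terms ends up making maxmin choices. We are not aware of results on what this effect does to policy interventions when the experiences are generated by the equilibrium queues themselves.

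This study shows that it can cancel them, even for arbitrarily experienced patients. Consider patients who smooth their observed M/M/1 waiting times exponentially and whose random utility terms have at most exponential tails. Without opting out, there is a load beyond which the steady state flows become independent of facility quality as the number of episodes grows (Theorem 1). With opting out, the limiting utilization has a ceiling that no quality improvement can lift (Theorem 2). For MNL choice, we show that the threshold is exact (Theorem 3) and compute the leading term of the remaining intervention effect (Theorem 4). We also bound from below the experience that MNL patients with perfect memory need to approach the equilibrium of [15] in congested systems (Theorem 5).

The mechanism is that of Bouchaud's trap model [2]. Waiting times have exponential tails, and under logit choice the absence that follows a visit grows exponentially with the time waited. Beyond a critical congestion level, the mean absence is infinite. A small difference in waiting time then outweighs any fixed difference in quality, and the queues adjust until the difference disappears.

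## 2 Learning Model and Steady States

We keep the notation of [15]. There are facility types $i\in I=\{1,\dots,n\}$ with $n\ge2$, and possibly an opt-out alternative $i=0$ with $w_0=0$. Facility type $i$ spreads its arrival rate $x_i$ evenly over $c_i$ physicians, each operating an M/M/1 queue with service rate $\mu_i$. We count the consultation as part of the waiting time, which is then exponentially distributed with mean
$$w_i=\theta_i(x_i)=\frac{1}{\mu_i-x_i/c_i},\qquad 0\le x_i<\bar x_i=c_i\mu_i. \tag{1}$$

Patients belong to a finite set $K$ of types. Type $k$ has illness episodes at total rate $I^k>0$, reference utilities $\bar u^k_i$, and waiting time sensitivity $\alpha^k>0$. We put $\Lambda=\sum_kI^k$. *When there is no opt-out alternative, we always assume $\Lambda<\sum_i\bar x_i$.*

A quality intervention is a change of the reference utilities. Their spread over the available alternatives is
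$$D=\max_{k,i,j}(\bar u_i^k-\bar u_j^k).$$

The vector $\varepsilon^k$ of random utility terms has mean zero and a density. We assume that, for some $B\ge1$ and $\beta_k>0$,
$$\mathbb P(\varepsilon^k_i-\varepsilon^k_j\ge t)\le Be^{-\beta_kt}\qquad(\forall\, t\in\mathbb R,\ i\ne j). \tag{2}$$
For the MNL model we take $B=1$ and let $\beta_k$ be the logit parameter. Normal or bounded terms satisfy (2) for every $\beta_k>0$, with a suitable $B$.

In [15], patients maximize $\bar u_i^k-\alpha^kw_i+\varepsilon_i^k$, which gives choice probabilities $\pi_i^k(w)$. Theorems 2 and 3 of [15] state that the system $\theta_i^{-1}(w_i)=\sum_kI^k\pi_i^k(w)$, $i\in I$, has exactly one solution $w^*$. We call it the *informed equilibrium*. Under MNL choice, any division of $\Lambda$ into positive flows below saturation is an informed equilibrium for suitable qualities, namely $\bar u_i^k=\alpha^kw_i+\beta_k^{-1}\ln x_i$.

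We now replace knowledge of $w$ by experience. A patient holds estimates $z_i\ge0$, with $z_0=0$ and with initial values determined by her type. At each episode she draws a fresh copy of $\varepsilon^k$ and maximizes
$$\bar u_i^k-\alpha^kz_i+\varepsilon^k_i.$$
If she visits $i\in I$, she observes an independent exponential waiting time $W$ with mean $w_i$. She then updates that one estimate by exponential smoothing with a weight $\eta_k\in(0,1]$:
$$z_i\leftarrow(1-\eta_k)z_i+\eta_kW. \tag{3}$$
Rule (3) is in force throughout, except in Theorem 5.

After each episode the patient leaves the population with probability $1/L$, where $L\ge2$, and is replaced by a newcomer of the same type. Let $\pi_i^{k,L}(w)$ be her expected number of choices of $i$, divided by $L$. A *steady state* is a solution of
$$\theta_i^{-1}(w_i)=x_i=\sum_{k\in K}I^k\pi_i^{k,L}(w)\qquad(\forall i\in I). \tag{4}$$

The results depend on the quantities
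$$\kappa_k=\beta_k\alpha^k\eta_k,\qquad \hat w=\frac{\sum_ic_i}{\sum_i\bar x_i-\Lambda},\qquad \hat x_i=c_i\Big(\mu_i-\frac1{\hat w}\Big).$$
The last two are used only without opting out. When positive, the *balanced flows* $\hat x_i$ give every facility type the same waiting time $\hat w$. They form the Wardrop equilibrium [16] of patients who care about nothing but waiting, and they do not involve the reference utilities.

**Theorem 1.** *Suppose that there is no opt-out alternative and that*
$$\sum_{k:\ \kappa_k\hat w\le1}I^k<\min_{i\in I}\hat x_i. \tag{5}$$
*Then steady states exist for all large $L$. There is a constant $C$, independent of $L$ and of the reference utilities, such that every steady state satisfies*
$$|x_i-\hat x_i|\le C\,\frac{1+D}{\ln L}\qquad(\forall i\in I). \tag{6}$$

All proofs are collected in Appendix A.

Condition (5) holds if the balanced flows are positive and $\kappa_k\hat w>1$ for all $k$. It therefore holds on an interval of demand rates that ends at saturation. For normal or bounded random terms, positivity of the balanced flows suffices. Read as a lower bound, (6) says that holding a flow at distance $d$ from its balanced value requires
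$$D\ge\frac dC\ln L-1.$$

When patients can opt out, the same mechanism limits access to care.

**Theorem 2.** *Suppose that there is an opt-out alternative. Then steady states exist for all large $L$. Let $i\in I$ and $0<\kappa\le\min_k\kappa_k$ with $\kappa<\mu_i$. There is a constant $C$, independent of $L$ and of the reference utilities, such that every steady state satisfies*
$$x_i\le c_i(\mu_i-\kappa)+C\,\frac{1+D}{\ln L}.$$

Hence at least a fraction $\kappa/\mu_i$ of the capacity is idle in the limit, however large the demand and however unattractive self care is made. With normal or bounded random terms, all flows tend to zero.

For MNL choice we can describe the limit completely. Writing $t_+=\max\{t,0\}$, define the *attraction* of an alternative by
$$A_i^k(w_i)=e^{\beta_k\bar u_i^k}\prod_{s\ge0}\big(1-\kappa_k(1-\eta_k)^sw_i\big)_+ . \tag{7}$$
It is continuous and nonincreasing, and it vanishes exactly when $\kappa_kw_i\ge1$. Where positive, it is the reciprocal of an exponential moment, as in the single-learner analysis of [5].

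**Theorem 3.** *Assume MNL choice, with or without opting out. For all large $L$ there is exactly one steady state $w^L$. As $L\to\infty$, it converges to the unique $w$ such that $\theta_i^{-1}(w_i)=\sum_kI^k\pi_i^k$, $i\in I$, for some probability vectors $\pi^k$ with the following properties:*

*(a) if type $k$ has a positive attraction, then $\pi_i^k=A_i^k(w_i)/\sum_jA_j^k(w_j)$;*

*(b) otherwise, $\pi^k$ is supported on the facility types with the shortest waiting time.*

*In particular, without opting out, the limit flows are the balanced flows if and only if*
$$\sum_{k:\ \kappa_k\hat w<1}I^k\frac{e^{\beta_k\bar u_i^k}}{\sum_je^{\beta_k\bar u_j^k}}\le\hat x_i\qquad(\forall i\in I). \tag{8}$$

If the types with $\kappa_k\hat w<1$ have total rate above $\min_i\hat x_i$, then a large improvement of the facility type attaining this minimum violates (8). Thus, apart from cases of equality, condition (5) is necessary for (6) under MNL choice. The order of the bound is also correct.

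**Theorem 4.** *Assume MNL choice without opting out, $\hat x_i>0$ for all $i$, and $\kappa_k\hat w>1$ for all $k$. Then there is $h\in\mathbb R^n$ such that*
$$w_i^L=\hat w+\frac{h_i+o(1)}{\ln L}\qquad(L\to\infty).$$
*An intervention that adds $\alpha^k\eta_k\Delta_i$ to $\bar u_i^k$, for all $i$ and $k$, changes $h_i$ by exactly $\Delta_i-\sum_jc_j\Delta_j/\sum_jc_j$.*

Finally, we consider patients who forget nothing. Each estimate $z_i$ keeps its initial value until the first visit to $i$, and afterwards equals the mean of all waiting times that the patient has observed at $i$.

**Theorem 5.** *Assume MNL choice, with or without opting out, and replace (3) by sample means. Suppose that $\max_iw_i^*$ is attained by a single facility type and that $p=\max_{k,i}\beta_k\alpha^kw_i^*>2$. Then there are $C_1,C_2>0$ such that, for all large $L$, there is exactly one steady state $w^L$ and*
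$$C_1L^{-1/p}\le\|w^L-w^*\|\le C_2L^{-1/p}.$$

An accuracy $d\to0$ thus takes on the order of $d^{-p}$ episodes per patient. Without opting out we have $\max_iw_i^*\ge\hat w$, so the exponent $p$ diverges as demand approaches capacity.

Two examples relate these results to the informed model.

**Example 1 – Reduced capacity.** Take MNL choice with common values $\beta_k\alpha^k=a$ and $\eta_k=\eta$, and let $\kappa=a\eta<\min_i\mu_i$. Put
$$\psi(v)=-\frac1a\sum_{s\ge0}\ln\big(1-\kappa(1-\eta)^sv\big),\qquad 0\le v<1/\kappa.$$
Then $A_i^k(w_i)=\exp(\beta_k(\bar u_i^k-\alpha^k\psi(w_i)))$. So the limit can be computed from the convex problem of [15], with $\theta_i$ replaced by $\psi\circ\theta_i$. This lowers the saturation levels to $c_i(\mu_i-\kappa)$. Without opting out, the computation requires the non-saturation condition for these lower levels, which reads $\kappa\hat w<1$. For $\kappa\hat w\ge1$ the limit flows are balanced.

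**Example 2 – Nonlinear disutility.** Take MNL choice with $\eta=1$, and replace the disutility $\alpha z$ by
$$\varphi(z)=\frac1\beta\ln\sum_{r\ge0}\frac{(\beta\alpha z)^r}{(r!)^2},$$
which grows like $\sqrt z$. An exponential $W$ with mean $v$ has $\mathbb EW^r=r!\,v^r$, so $\mathbb Ee^{\beta\varphi(W)}=e^{\beta\alpha v}$. The law of large numbers in the proof of Theorem 3 then gives $\pi^{k,L}(w)\to\pi^k(w)$ for every $w$. The loss of the informed choice probabilities thus depends on the linear utility adopted from [15].

## 3 Numerical Illustration

### 3.1 Specification

We borrow three figures from the Shanghai study [15]: a service rate of $10$ patients per hour, the sensitivity $\alpha=0.232$ per hour of patients with mild complaints, and the utility gain $0.903$ from combined upskilling and upgrading. We apply them to a stylized system with two equally large facility types, one MNL patient type with $\beta=\eta=1$, and no opting out. This is not a recalibration of the case study, in which many patients opt out and a visit comprises several queues.

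The two facility types start out equally attractive, and the first receives the utility gain. By (1), $x_i$ is proportional to $10-1/w_i$, and $1/w_1+1/w_2=2/\hat w$. The informed equilibrium and, for $\alpha\hat w<1$, the limit of Theorem 3 solve respectively
$$\ln\frac{x_1}{x_2}+\alpha(w_1-w_2)=0.903,\qquad \ln\frac{x_1}{x_2}+\ln\frac{1-\alpha w_2}{1-\alpha w_1}=0.903.$$

### 3.2 Results

| Waiting time $\hat w$ before the intervention (hours) | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Utilization (%) | 90.0 | 95.0 | 96.7 | 97.5 | 98.0 |
| $w_1-w_2$, informed equilibrium | 3.19 | 3.62 | 3.75 | 3.80 | 3.83 |
| $w_1-w_2$, learning with $L\to\infty$ | 1.98 | 1.64 | 1.03 | 0.26 | 0 |

Table 1: Waiting time difference, in hours, caused by the intervention

The two forecasts move in opposite directions as the load rises. Under learning, the limiting effect reaches zero at $\hat w=1/\alpha\approx4.3$ hours. Beyond that point, Theorem 4 gives $w_1-w_2\sim0.903/(\alpha\ln L)$, or about $3.89/\ln L$ hours. The informed model then overstates the effect by a factor of order $\ln L$.

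## 4 Discussion and Conclusion

The illustration shows that accounting for congestion feedback need not remove the optimism of a policy forecast. How patients learn about the congestion matters too. Under rule (3), further experience does not repair the forecast: above the threshold, the effect of every fixed quality intervention on the flows tends to zero.

The theorems also indicate what can work. Added capacity changes the balanced flows directly and lowers $\hat w$. A smaller weight on the latest visit raises the MNL threshold $1/\kappa_k$. Perfect memory, however, can still leave the slow convergence of Theorem 5.

Several limitations should be kept in mind. The results concern steady states, and we do not prove that the population dynamics converge to them. The constants are not optimized and $\ln L$ grows slowly, so the bounds need not be small for realistic $L$. Patients use only their own observations, and persistent differences in taste enter only through the finitely many types. Theorem 5 leaves open the cases of tied longest waits and of $p\le2$.

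Example 2 points to an empirical question. The outcome depends on how patients respond to rare, very long waits, whereas the choice experiment behind [15] offered only durations of one, three and five hours. Data on how long patients stay away after an extreme wait would test the mechanism directly.

## Appendix A: Proofs

When a single patient type is considered, we drop the index $k$. The letters $C$ and $c$ denote positive constants that may change from line to line.

We draw a patient's experiences in advance. Her $r$-th visit to $l\in I$ lasts $w_lE_{l,r}$, where the $E_{l,r}$ are independent exponentials with mean one. Let $z_{l,r}$ be her estimate after $r$ visits to $l$, with $z_{0,r}=0$.

To each choice of an alternative $l$, attach an independent coin that ends her stay with probability $1/L$. Let $G_l$ be the index of the first such ending coin for $l$. The $G_l$ are independent geometric variables with mean $L$, and all estimates of $l$ that she ever uses are among the $z_{l,r}$ with $0\le r<G_l$. Each choice is her last with probability $1/L$, whatever the past, so
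$$\pi_i^L(w)=\mathbb P(\text{her last choice is } i). \tag{9}$$
The probability of any finite sequence of choices is continuous in $w$, because $\varepsilon$ has a density. By dominated convergence, so is $\pi^L$. All of this also holds for sample means.

Under (3) we have
$$\frac{z_{l,r}}{\eta w_l}=\sum_{s=0}^{r-1}(1-\eta)^sE_{l,r-s}+(1-\eta)^r\frac{z_{l,0}}{\eta w_l}. \tag{10}$$
Put $P_\eta=\prod_{s\ge1}(1-(1-\eta)^s)^{-1}<\infty$ and $C_0=P_\eta\max_le^{\mu_lz_{l,0}/\eta}\ge1$. If $R$ is independent of $E_{l,r}$, then $\mathbb P(E_{l,r}+R>y)\le e^{-y}\,\mathbb Ee^R$. Therefore, whenever $w_l\ge1/\mu_l$,
$$\mathbb P(z_{l,r}>\eta w_ly)\le C_0e^{-y}\qquad(\forall\, r\ge0,\ y\ge0). \tag{11}$$

**Lemma 1.** *Fix a patient type and a vector $w$ with $w_l\ge1/\mu_l$ for all $l\in I$. Let $i\in I$, $1<q\le\kappa w_i$ and $\tau>0$.*

*(a) With an opt-out alternative, $\pi_i^L(w)\le\tau+Be^{\beta D}\tau^{-q}L^{1-q}$.*

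*(b) Without it, if $w_i=\max_lw_l$ and $\delta=1-(\min_lw_l)/w_i$, then*
$$\pi_i^L(w)\le\tau+C_0L^{-\delta/2}+\frac{nC_0q}{q-1}\,Be^{\beta D}\tau^{-q}L^{-(q-1)\delta/2}.$$

**Proof.** Measure all estimates on the scale of facility $i$, by setting $X_{l,r}=\exp(z_{l,r}/(\eta w_i))\ge1$. At a given episode, let $X_l$ denote the current value for $l$, and let $X_{\min}$ be the smallest current value over all alternatives. Compare $i$ with the alternative attaining this minimum. By (2),
$$\mathbb P(\text{choose } i\mid\text{past})\le Be^{\beta D}\Big(\frac{X_{\min}}{X_i}\Big)^{\kappa w_i}\le Be^{\beta D}\Big(\frac{X_{\min}}{X_i}\Big)^{q}. \tag{12}$$
This is trivial if $i$ itself attains the minimum.

Let $\mathcal E$ be the event that $X_{i,r}\le\tau L$ for all $r<G_i$. It is empty if $\tau L<1$. Otherwise we use $X_{i,r}\ge e^{E_{i,r}}$ for $r\ge1$. On $\mathcal E$, the ending coin precedes every non-ending visit with $e^{E_{i,r}}>\tau L$. Hence
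$$\mathbb P(\mathcal E)\le\frac{1/L}{1/L+(1-1/L)/(\tau L)}=\frac{\tau}{\tau+1-1/L}\le\tau.$$
If the last choice is $i$, the patient makes all $G_i$ visits to $i$. Outside $\mathcal E$, she must then choose $i$ at some episode with $X_i>\tau L$. Call such a choice a *return*. By (9),
$$\pi_i^L(w)\le\tau+\mathbb P(\text{a return occurs}).$$

In case (a) we have $X_{\min}=1$. There are $L$ episodes on average, so (12) bounds the expected number of returns by $LBe^{\beta D}(\tau L)^{-q}$.

In case (b), let $j$ minimize $w_l$ and put $Y=L^{1-\delta/2}$. By (11), the probability that $X_{j,r}>Y$ for some $r<G_j$ is at most
$$LC_0Y^{-1/(1-\delta)}\le C_0L^{-\delta/2}.$$
Outside this event, $X_{\min}\le Y$ at every episode. By (12), the expected number of returns made while $X_{\min}\le Y$ is at most
$$Be^{\beta D}(\tau L)^{-q}\ \mathbb E\sum_{\text{episodes}}\min\{X_{\min},Y\}^q. \tag{13}$$
In each term, bound $X_{\min}$ by the current value of the facility actually chosen. Each pair $(l,r)$ is then used at most once, so the sum is at most $\sum_l\sum_{r<G_l}\min\{X_{l,r},Y\}^q$.

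Since $w_l\le w_i$, (11) gives $\mathbb P(X_{l,r}>y)\le C_0/y$ for all $y>0$. Therefore
$$\mathbb E\min\{X_{l,r},Y\}^q\le\int_0^Yqy^{q-1}\frac{C_0}y\,dy=\frac{C_0q}{q-1}Y^{q-1}.$$
As $G_l$ is independent of the $X_{l,r}$, the expectation in (13) is at most $nL$ times this quantity. Substituting $Y$ gives the last term in (b). ∎

**Lemma 2.** *With or without opting out, there is a number $\bar w$ such that, for all large $L$, some steady state has $w_i<\bar w$ for all $i$.*

**Proof.** Choose $\bar w>\max_i1/\mu_i$ with $\kappa_k\bar w\ge2$ for all $k$. Without opting out, require also $\bar w\ge2\hat w$. Let $x_i(w)$ be the right side of (4), and put $\theta_i(x)=\infty$ for $x\ge\bar x_i$. The map $w\mapsto(\min\{\bar w,\theta_i(x_i(w))\})_i$ sends $\prod_i[1/\mu_i,\bar w]$ continuously into itself. By Brouwer's theorem it has a fixed point $w$.

Suppose $w_i=\bar w$, so that $x_i(w)\ge\theta_i^{-1}(\bar w)>0$. Without opting out, $\sum_lx_l(w)=\Lambda=\sum_l\hat x_l$, so some $j$ has $x_j(w)\le\hat x_j$. In that case $w_j\le\hat w$ and $\delta\ge1/2$.

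In both settings, Lemma 1 with $q=2$ and $\tau=\theta_i^{-1}(\bar w)/(2\Lambda)$ gives $x_i(w)\le\theta_i^{-1}(\bar w)/2+O(L^{-1/4})$. For large $L$ this is a contradiction. Hence all $w_i<\bar w$, and $w$ solves (4). ∎

**Proof of Theorem 1.** Existence follows from Lemma 2. Take any steady state, and let $i$ and $j$ have the longest and the shortest waiting time. Since $\sum_lx_l=\sum_l\hat x_l$, we have $w_j\le\hat w\le w_i$, and hence $x_i\ge\hat x_i$.

Define $\tau>0$ so that $3\tau\Lambda$ is the difference between the two sides of (5). The types with $\kappa_k\hat w>1$ contribute at least $3\tau\Lambda$ to $x_i$, so one of them has $\pi_i^{k,L}(w)\ge3\tau$. Apply Lemma 1(b) to that type with $q=\kappa_k\hat w$. One of the last two terms of the bound must be at least $\tau$. In either case, taking logarithms gives $\delta\ln L\le C(1+D)$, where $C$ involves neither $L$ nor the reference utilities. Finally, for each $l\in I$,
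$$|x_l-\hat x_l|=c_l\Big|\frac1{w_l}-\frac1{\hat w}\Big|\le c_l\Big(\frac1{w_j}-\frac1{w_i}\Big)=\frac{c_l\delta}{w_j}\le c_l\mu_j\delta.\qquad∎$$

**Proof of Theorem 2.** Existence again follows from Lemma 2. If $\kappa w_i\le1$, then $x_i\le c_i(\mu_i-\kappa)$ and there is nothing to prove. Otherwise put $\tau=c_i(\mu_i-\kappa)/(2\Lambda)$, so that some type has $\pi_i^{k,L}(w)\ge2\tau$.

Lemma 1(a) with $q=\min\{2,\kappa w_i\}$ gives $\tau^3\le Be^{\beta_kD}L^{1-q}$, and thus $(q-1)\ln L\le C(1+D)$. The claim follows from
$$x_i-c_i(\mu_i-\kappa)=c_i\kappa\Big(1-\frac1{\kappa w_i}\Big)\le c_i\kappa(q-1).\qquad∎$$

The remaining proofs represent MNL learning as a race between independent clocks. The device is Rubin's exponential embedding [4]. The uniqueness step is a standard substitution argument, compare [1, 12].

**Lemma 3.** *Assume MNL choice, with rule (3) or with sample means. Let $F_{i,r}$ be further independent exponentials with mean one. For each alternative $i$, put*
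$$T_i=\sum_{r=0}^{G_i-1}F_{i,r}\,e^{-\beta\bar u_i+\beta\alpha z_{i,r}}.$$
*Then $\pi_i^L(w)=\mathbb P(T_i=\min_jT_j)$. Moreover, there is at most one steady state for each $L$.*

**Proof.** Give alternative $i$ a clock whose successive intervals between rings are the terms of $T_i$. Condition on all $E_{l,r}$ and $G_l$. By lack of memory, the next ring comes from $i$ with probability proportional to $e^{\beta(\bar u_i-\alpha z_i)}$, evaluated at the current estimates. The rings therefore reproduce the patient's choices. Her last choice is the first clock $i$ to ring $G_i$ times, and (9) gives the formula.

Suppose that $w\ne w'$ are steady states, labelled so that $S=\{i:w_i>w_i'\}$ is nonempty. Each $T_i$ depends on $w$ only through $w_i$ and is nondecreasing in it. If the winner under $w$ lies in $S$, then so does the winner under $w'$. Hence $\sum_{i\in S}x_i\le\sum_{i\in S}x_i'$. This contradicts the strict monotonicity of the functions $\theta_i^{-1}$. ∎

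To let $L$ vary, we realize $G_i=\lceil-\chi_i/\ln(1-1/L)\rceil$ with independent mean one exponentials $\chi_i$, so that $G_i/L\to\chi_i$. We also extend the sequences $E_{i,r}$ independently to all $r\in\mathbb Z$.

**Proof of Theorem 3.** By Lemmas 2 and 3, $w^L$ exists, is unique and is bounded for large $L$. Consider a subsequence along which $w^L\to w$ and $\pi^{k,L}(w^L)\to\pi^k$ for all $k$. Equations (4) pass to the limit. We verify (a) and (b) for a fixed type.

First hold the mean waiting time at $i$ at a fixed value $v$. By (10), $z_{i,r}$ differs from the stationary ergodic sequence $\eta v\sum_{s\ge0}(1-\eta)^sE_{i,r-s}$ by a term that tends to zero almost surely. The ergodic theorem, which also applies to nonnegative variables with infinite mean, yields
$$\frac1N\sum_{r<N}F_{i,r}e^{-\beta\bar u_i+\beta\alpha z_{i,r}}\to\frac1{A_i(v)}\in(0,\infty]\qquad\text{a.s.}$$
Thus $T_i/L\to\chi_i/A_i(v)$. Now $T_i$ is monotone in $v$ and $A_i$ is continuous, so $T_i/L\to\chi_i/A_i(w_i)$ also along $w^L$. If some attraction is positive, the race converges to a race of independent exponentials with rates $A_i(w_i)$. This proves (a).

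If all attractions vanish, there is no opt-out alternative and $\kappa w_j\ge1$ for all $j$. Let $w_i>w_j$. Then $\pi_i^L(w^L)\le\mathbb P(T_i<T_j)$. By Lemma 3, the right side is the share of $i$ for a patient whose only alternatives are $i$ and $j$. Apply Lemma 1(b) to this patient with a fixed $q\in(1,\kappa w_i)$. As $\delta\to1-w_j/w_i>0$, we get $\pi_i\le\tau$ for every $\tau>0$. This proves (b).

Next we show that the limit system determines $w$. Let $(w,\pi)$ and $(w',\pi')$ be solutions with $S=\{i:w_i>w_i'\}$ nonempty. As in Lemma 3, a contradiction follows if $\pi(S)\le\pi'(S)$ for each type. This inequality is clear unless $\pi_i>0$ for some $i\in S$ and $\pi_j'>0$ for some $j\notin S$. Given such $i$ and $j$, there are three cases.

- If (b) applies at $w$, then $w_i'<w_i\le w_j\le w_j'$ and $\kappa w_j'\ge1$. Both (a) and (b) then give $\pi_j'=0$, which is excluded.
- If (b) applies at $w'$, then $w_j\le w_j'\le w_i'<w_i$ and $\kappa w_i\ge1$. This gives $\pi_i=0$, which is also excluded.
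- Otherwise (a) applies at both points. Passing from $w$ to $w'$ weakly raises the attractions in $S$ and weakly lowers the others, so $\pi(S)\le\pi'(S)$.

The limit is therefore unique, and $w^L$ converges to it.

Finally, take $w=(\hat w,\dots,\hat w)$. The products in (7) cancel in (a), so the types with $\kappa_k\hat w<1$ generate the flows on the left of (8). The remaining types may be distributed arbitrarily. Since $\sum_i\hat x_i=\Lambda$, they can complete these flows to $\hat x$ exactly when (8) holds. ∎

**Proof of Theorem 4.** By Theorem 1, the numbers $h_i^L=(w_i^L-\hat w)\ln L$ are bounded. Fix a patient type and a facility type $i$, and omit $i$ from $E,F,G,z$ and $\chi$. Put $\gamma_L=1/(\kappa w_i^L)$, which tends to $\gamma=1/(\kappa\hat w)\in(0,1)$. Define
$$\xi_r=L^{-1/\gamma_L}F_re^{\beta\alpha z_r},\qquad S_i^L=\sum_{r<G}\xi_r.$$
Then
$$\ln T_i=\kappa\hat w\ln L-\beta\bar u_i+\kappa h_i^L+\ln S_i^L. \tag{14}$$
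We claim that, for each $\lambda>0$,
$$\mathbb Ee^{-\lambda S_i^L}\to\frac1{1+Q\lambda^\gamma},\qquad\text{where } Q=P_\eta\int_0^\infty\frac{\gamma y^{-\gamma}}{1+y}\,dy. \tag{15}$$

Condition on $\chi=t$, so that $N=G-1$ is deterministic and $N/L\to t$. The term $\xi_0$ tends to zero. For $r\ge1$, put $R_r=\exp((1-\eta)z_{r-1}/(\eta w_i^L))$ and $v_r=\lambda(R_r/L)^{1/\gamma_L}$. By (3), $\lambda\xi_r=v_rF_re^{E_r/\gamma_L}$. Let $\mathcal F_r$ be generated by the $E_s$ and $F_s$ with $s\le r$. Integrating first over $F_r$ and then over $E_r$, we obtain
$$d_r:=1-\mathbb E(e^{-\lambda\xi_r}\mid\mathcal F_{r-1})=\int_1^\infty\frac{v_ry}{1+v_ry}\,\gamma_Ly^{-\gamma_L-1}dy=\lambda^{\gamma_L}\frac{R_r}L\int_{v_r}^\infty\frac{\gamma_Ly^{-\gamma_L}}{1+y}\,dy.$$

The sequence $\tilde R_r=\exp(\sum_{s\ge1}(1-\eta)^sE_{r-s})$ is stationary and ergodic with mean $P_\eta$. By (10), $|\ln R_r-\ln\tilde R_r|$ is at most $(1-\eta)^r$ times a finite random variable that does not depend on $L$. Hence, almost surely,
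$$\frac1L\sum_{r=1}^NR_r\to tP_\eta,\qquad\frac1L\max_{1\le r\le N}R_r\to0.$$
It follows that $\max_rv_r\to0$, $\max_rd_r\to0$ and $\sum_rd_r\to tQ\lambda^\gamma$. The products $\Pi_r=\prod_{s=1}^r(1-d_s)$ thus satisfy $\Pi_N\to\rho:=e^{-tQ\lambda^\gamma}$ almost surely.

We pass to unconditional transforms by the principle of conditioning [10], whose proof is short in this case. The process $M_r=\Pi_r^{-1}\exp(-\lambda\sum_{s=1}^r\xi_s)$ is a martingale with $M_0=1$. As $\Pi_r$ is nonincreasing and $\mathcal F_{r-1}$-measurable, $\sigma=\max\{r\le N:\Pi_r\ge\rho/2\}$ is a stopping time. We have $\mathbb EM_\sigma=1$ and $M_\sigma\le2/\rho$, and almost surely $\sigma=N$ for large $L$. Bounded convergence gives $\mathbb E\exp(-\lambda\sum_{r=1}^N\xi_r)\to\rho$. Integrating against $e^{-t}dt$ proves (15).

The limit in (15) is a Mittag-Leffler law [13]. It is the law of $(Q\chi)^{1/\gamma}Z$, where $Z$ is an independent positive stable variable with Laplace transform $e^{-\lambda^\gamma}$. Its logarithm has a positive density on $\mathbb R$, because $\ln\chi$ has one. The law does not depend on $i$. For type $k$, let $(\zeta_j^k)_{j\in I}$ be independent copies of minus this logarithm.

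By (4), (14) and Lemma 3, every limit point $h$ of $h^L$ satisfies
$$\hat x_i=\sum_kI^k\,\mathbb P\Big(i=\arg\max_j\{\beta_k\bar u_j^k-\kappa_kh_j+\zeta_j^k\}\Big)\quad(\forall i\in I),\qquad\sum_ic_ih_i=0. \tag{16}$$
The last equation follows from $\sum_ix_i=\sum_i\hat x_i$, which can be written as $\sum_ic_ih_i^L/w_i^L=0$.

If $h\ne h'$ both solve (16), the last equation makes $S=\{i:h_i>h_i'\}$ a nonempty proper subset of $I$. The densities are positive, so each type chooses $S$ with strictly smaller probability under $h$ than under $h'$. This contradicts the first equation. Hence $h^L$ converges to the unique solution of (16).

The stated changes of $\bar u$ and $h$ shift all the numbers $\beta_k\bar u_j^k-\kappa_kh_j$ of a given type by the same amount, and they preserve $\sum_ic_ih_i=0$. They therefore preserve (16), which proves the last assertion. ∎

**Proof of Theorem 5.** Uniqueness follows from Lemma 3. Let facility type $1$ have the longest waiting time in $w^*$. Call a patient type *critical* if it maximizes $\beta_k\alpha^k$, and put $p(w)=w_1\max_k\beta_k\alpha^k$. Equations (4) read $\Gamma(w)=g^L(w)$, where
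$$\Gamma_i(w)=\theta_i^{-1}(w_i)-\sum_kI^k\pi_i^k(w),\qquad g_i^L(w)=\sum_kI^k\big(\pi_i^{k,L}(w)-\pi_i^k(w)\big).$$
We have $\Gamma(w^*)=0$. With $\pi^k=(\pi_i^k(w))_{i\in I}$, the Jacobian of $\Gamma$ is the positive definite matrix
$$\operatorname{diag}(c_i/w_i^2)+\sum_kI^k\beta_k\alpha^k\big(\operatorname{diag}(\pi^k)-\pi^k(\pi^k)^{\top}\big).$$

Choose $s\in(1/p,1/2)$ close to $1/p$, and then a small closed ball $U$ around $w^*$, such that:

- $\Gamma$ maps $U$ onto a neighbourhood of $0$ and is bi-Lipschitz on $U$;
- $1<s\,p(w)<2$ on $U$;
- $s\beta_k\alpha^kw_i<1$ on $U$, unless $i=1$ and $k$ is critical.

We shall show that, for large $L$ and uniformly on $U$,
$$cL^{-1/p(w)}\le\|g^L(w)\|\le CL^{-1/p(w)}. \tag{17}$$

This implies the theorem. For large $L$, the map $\Gamma^{-1}\circ g^L$ sends $U$ continuously into itself, so it has a fixed point $w^L$. The distance $\|w^L-w^*\|$ is within constant factors of $\|g^L(w^L)\|$. It is therefore polynomially small in $L$, which gives $L^{-1/p(w^L)}/L^{-1/p}\to1$. A second use of (17) yields the stated bounds.

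To prove (17), fix a patient type. Put $m_i=e^{-\beta\bar u_i+\beta\alpha w_i}$ and $Y_{i,r}=e^{\beta\alpha(z_{i,r}-w_i)}$. We compare
$$T_i=m_i\sum_{r<G_i}F_{i,r}Y_{i,r}\qquad\text{with}\qquad T_i^*=m_i\sum_{r<G_i}F_{i,r}.$$
The $T_i^*$ are independent exponentials with means $m_iL$, so their race gives the informed probabilities $\pi_i(w)$.

We isolate the effect of the first visit to facility type $1$. Let $V=m_1F_{1,1}(Y_{1,1}-1)_+\mathbf 1_{\{G_1\ge2\}}$ for a critical type, and $V=0$ otherwise. Put $T_1^\circ=T_1^*+V$ and $T_i^\circ=T_i^*$ for $i\ne1$. For a random variable $R$, write $[R]=\mathbb E\min\{1,|R|/L\}$. This functional is subadditive, and $[R]\le L^{-s}\,\mathbb E|R|^s$.

*Step 1: $[T_i-T_i^\circ]=O(L^{-s})$.* For $i=0$ the difference is zero. For $i\in I$, put $b=\beta\alpha w_i$. If $r\ge1$ and $0<tb<r$, then
$$\mathbb EY_{i,r}^t=e^{-tb}(1-tb/r)^{-r}.$$
Taking $t=1$ and $t=2$ shows that $\mathbb E(Y_{i,r}-1)^2\le C/r$ for all $r\ge r_0$, with a constant $r_0\ge2$. The terms of $T_i-T_i^*$ with $r\ge r_0$ therefore have total expected absolute value at most $C\,\mathbb E\sqrt{G_i}\le C\sqrt L$. They contribute $O(L^{-1/2})$.

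By the choice of $U$, each of the finitely many other terms has a bounded $s$-th moment and contributes $O(L^{-s})$. The only exception is the term $i=r=1$ of a critical type. Its positive part is $V$, which has been subtracted, and its negative part has bounded mean.

*Step 2: the races $T$ and $T^\circ$ have different winners with probability $O(L^{-s})$.* Different winners require $|T_i^\circ-T_j^\circ|\le2|T_i-T_i^\circ|$ for some ordered pair $i\ne j$.

Given $G_j\ge3$, the sum $\sum_{2\le r<G_j}F_{j,r}$ is exponential with mean $L$ and independent of the rest of $T_j^\circ$. Also $\mathbb P(G_j\le2)\le2/L$. Hence $T_j^\circ$ falls in any interval of length $\ell$ with probability at most $(2+C\ell)/L$. As $T_j^\circ$ is independent of $(T_i,T_i^\circ)$, the probability for a given pair is at most $2/L+C[T_i-T_i^\circ]$. Step 1 now gives the claim.

*Step 3: comparison of $T^\circ$ with $T^*$ for a critical type.* The variable $H=\min_{j\ne1}T_j^*$ is exponential with mean of order $L$ and is independent of $(T_1^*,V)$. The two winners differ exactly on the event
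$$\mathcal A=\{T_1^*<H<T_1^*+V\},$$
on which facility type $1$ wins the race $T^*$ and loses the race $T^\circ$.

Since $Y_{1,1}=e^{p(w)(E_{1,1}-1)}$, we have $\mathbb P(V>y)\le Cy^{-1/p(w)}$. The density of $H$ is at most $C/L$, and $p(w)>2$ on $U$. Thus
$$\mathbb P(\mathcal A)\le C[V]=\frac CL\int_0^L\mathbb P(V>y)\,dy\le CL^{-1/p(w)}.$$

Conversely, for large $L$ the event
$$\{G_1\ge3,\ \ F_{1,0}\le1\le F_{1,1}\le2,\ \ T_1^*<L<H<2L\}$$
has probability at least $c$ and is independent of $Y_{1,1}$. Together with $m_1(Y_{1,1}-1)>2L$ it implies $\mathcal A$. Hence $\mathbb P(\mathcal A)\ge cL^{-1/p(w)}$.

Summing over the patient types gives $\|g^L(w)\|\le CL^{-1/p(w)}$ and
$$g_1^L(w)\le-cL^{-1/p(w)}+CL^{-s}.$$
Since $s-1/p(w)$ is bounded away from zero on $U$, this proves (17). ∎
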